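\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\br}{\underline{\operatorname{rk}}}
\newcommand{\hr}{\underline{\operatorname{rk}}_{1/2}}
\newcommand{\po}{\mathring{p}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Optimality of the Dimension Factor in the Deterministic Computation of
Clarke Gradients for Abs-Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the linear independence kink qualification, one backward sweep of
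algorithmic differentiation yields a Clarke gradient of an abs-smooth function.
Without a qualification, the known deterministic methods can cost as much as
$n$ function evaluations, where $n$ is the number of variables. Whether this
factor can be reduced has been an open question.

It is proved here that the factor is optimal up to a constant in the nonscalar
cost measure, which counts multiplications, divisions and comparisons. For all
$n\ge4$ and $\ell\ge5n^3$ there is a program of cost at most $\ell$, depending
on real data, for which every deterministic algorithm needs $n\ell/250$ such
operations to return a single Clarke gradient. The bound is unconditional. It
also holds for randomized algorithms that never err, and under the promise that
the function is linear. If all arithmetic operations are counted, the overhead
is at least $n^{\omega/3-o(1)}$, unless the exponent $\omega$ of matrix
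multiplication equals two. This second bound is proved for a batch training
problem of a ReLU network with frozen biases.
\end{abstract}

\section{Introduction}
Subgradient and bundle methods ask for one generalized gradient per iterate.
For smooth objectives such a request is harmless. By the theorem of Baur and
Strassen~\cite{BS83}, known in algorithmic differentiation (AD) as the cheap
gradient principle~\cite{GW08}, a rational function and its gradient together
need at most three times as many nonscalar multiplications and divisions as the
function alone. Once absolute values occur in the program, the vector produced
by the backward mode need not be a Clarke gradient.

Correct methods exist. Khan and Barton~\cite{KB13,KB15} propagate the
lexicographic derivatives of Nesterov~\cite{Nes05}, and Griewank~\cite{Gri13}
uses polynomial escape. Both may need $n$ directions for a function of $n$
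variables. Kakade and Lee~\cite{KL18} replace these by one random direction and
obtain a constant overhead, with a result that is correct almost surely.
Deterministic methods with constant overhead are known under structural
assumptions. Lee, Park and Aiken~\cite{LPA23} and Park, Chun and
Lee~\cite{PCL24} treat neural networks with bias parameters. Baumg\"artner and
Bethke~\cite{BB24} show that the unmodified backward mode is correct for every
abs-smooth function that satisfies the linear independence kink qualification
(LIKQ) of~\cite{GW16}, and they extend this to batch training.

This leaves the question of what has to be paid when LIKQ fails. Bolte,
Boustany, Pauwels and Pesquet-Popescu~\cite[Section~5.2]{Bol+23}, referring to
Khan~\cite{Kha18}, record the reduction of the factor $n$ as open even if the
absolute value is the only non-smooth operation. They prove that $n$ directional
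derivatives can cost as much as a matrix product, which is an overhead of
$n^{\omega-2+o(1)}$, and that finding two distinct Clarke gradients is NP-hard.
Neither result restricts an algorithm that has to return only one Clarke
gradient and may choose which.

The present paper answers the question in the nonscalar measure: the worst-case
overhead of the best deterministic algorithm lies between $n/250$ and $2n+1$.
The algorithm knows the whole program and does not have to work by sweeps. If
linear operations are counted too, an overhead $O(n^\gamma)$ with
$\gamma<\omega/3$ implies $\omega=2$, and any $\gamma<1$ implies that
sufficiently oblong matrix products can be formed in almost linear time. As in
the lower bound of~\cite{Bol+23}, the programs depend on real data that are read
by the algorithm but not differentiated.

The closest precursor of the proof concerns verification.
Freivalds~\cite{Fre79} checks a matrix product with a random vector, and
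B\"urgisser, Karpinski and Lickteig~\cite{BKL93} separate randomized from
deterministic tests over the reals. Chen~\cite{Che26} recently proved that
deterministic verification of a bilinear map costs a constant fraction of its
border rank. Summing the squares of the tests on a path, perturbing the
stationarity equation of this sum and differentiating twice is the approach of
that work, and it is used below. A gradient algorithm, however, does not decide
anything. Its tests may vanish on a large set, as long as one formula gives a
Clarke gradient on all of it. The new ingredient is a parity argument that
overcomes this. The true gradient is made to depend on the ordering of certain
hidden slopes, whereas a formula does not, and field extensions of odd degree
allow different orderings to be compared at the same point.

Section~\ref{sec:model} fixes the cost model and introduces the hard functions.
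Section~\ref{sec:lower} bounds the cost of a Clarke gradient by a border rank
and derives the optimality of the factor $n$. Section~\ref{sec:total} counts all
operations and relates the outcome to batch training. The limits of the results
are discussed in Section~\ref{sec:end}.

\section{Abs-smooth Programs and Their Cost}\label{sec:model}
Throughout, $x\in\R^n$ denotes the variables of differentiation and $p\in\R^P$
the data, for instance samples or frozen weights. Norms are Euclidean.

\begin{definition}[programs]
A \emph{program} is a finite sequence of additions, subtractions,
multiplications and absolute values, applied to the entries of $(x,p)$, to real
constants and to earlier results. Its \emph{length} is the number of
instructions. Its \emph{nonscalar cost} is the number of absolute values and of
multiplications in which neither operand is a constant.
\end{definition}

Let $\varphi(x;p)$ be the last result and collect the arguments of the absolute
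values in a vector $z$. For fixed $p$ this gives an abs-normal form
$z=c(x,|z|,z)$, $\varphi=f(x,|z|,z)$ with polynomial $f$ and $c$, so
$\varphi(\cdot\,;p)$ is abs-smooth in the sense of~\cite{BB24}. Its Clarke
differential at a point is the convex hull of all limits of gradients at nearby
points. If $\varphi(\cdot\,;p)$ is linear, it consists of the gradient alone.

\begin{definition}[gradient algorithms]
An \emph{algorithm} is a computation tree, possibly infinite, with input $p$. An
inner node either applies one of $+,-,\times,/$ to inputs, real constants and
earlier results, or it branches on the sign in $\{-1,0,1\}$ of such a value. A
leaf either answers with $n$ of these values or gives up, and a division by zero
counts as giving up. The \emph{nonscalar cost} of a run is the number of
branchings, of divisions by non-constants and of multiplications of two
non-constants. The algorithm is \emph{sound} for $\varphi$ if, whenever
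$\varphi(\cdot\,;p)$ is linear and there is an answer at $p$, this answer is the
gradient of $\varphi(\cdot\,;p)$.
\end{definition}

Every deterministic real-number algorithm that returns a Clarke gradient of
$\varphi(\cdot\,;p)$ at $x=0$ for all $p$ is sound and always answers. The same
holds for limiting, lexicographic and Goldstein gradients. The tree may depend
on the program in an arbitrary way.

For a program of nonscalar cost $\ell$, the backward mode has nonscalar cost at
most $3\ell$, and under LIKQ its result is a Clarke gradient~\cite{BB24}. The
lexicographic forward mode attaches a gradient to each intermediate value and
resolves $|z_i|$ by the sign of the first non-zero entry of $(z_i,\nabla z_i)$.
It returns a Clarke gradient at every point~\cite{KB13,KB15,Gri13}. A product
takes $2n+1$ multiplications and an absolute value at most $n+1$ branchings, so
its nonscalar cost is at most
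\begin{equation}\label{eq:upper}
(2n+1)\,\ell .
\end{equation}

The lower bounds are expressed through tensors, see~\cite{BCS97}. The
\emph{rank} of a bilinear map $E$ is the least $r$ such that
$E(u,v)=\sum_{j=1}^r\alpha_j(u)\beta_j(v)e_j$ with linear forms
$\alpha_j,\beta_j$ and vectors $e_j$. Its \emph{border rank} $\br(E)$ is the
least $r$ such that $E$ lies in the Zariski closure of the maps of rank at most
$r$, over $\C$ or over any algebraically closed field of characteristic zero
that contains the coefficients. This closure is defined by polynomials with
rational coefficients, so the choice of the field is immaterial. The following
estimate is standard, compare~\cite[Section~4.4]{Che26}.

\begin{lemma}\label{lem:rank}
Let a rational function $t$ be computed without branching by $T$ nonscalar
multiplications and divisions. Let $q$ be a point over an extension field of
$\R$ at which none of the divisors vanishes. Then the bilinear map
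$\D^2(\nabla t)(q)$ has rank at most $6T$ over that field.
\end{lemma}

\begin{proof}
The backward mode computes $\nabla t$ with at most $3T$ nonscalar operations and
without new divisors~\cite{BS83}. Each of these operations imposes a relation
$f_0=f_1f_2$, in which the new value is $f_0$ for a multiplication and $f_1$ for
a division. Differentiating twice gives
\[
\D^2f_0=f_2\,\D^2f_1+f_1\,\D^2f_2+\D f_1\otimes\D f_2+\D f_2\otimes\D f_1 .
\]
By induction, the second derivative at $q$ of every computed value is a linear
combination of the at most $6T$ products of linear forms that arise in this way.
\end{proof}

All lower bounds are proved for the following family.

\begin{example}\label{ex:hard}
Let $E\colon\R^{d_1}\times\R^{d_2}\to\R^{m\times n}$ be bilinear and put
$d:=mn$. The data are $p=(u,v,C,u',v',C')$ with $u,u'\in\R^{d_1}$,
$v,v'\in\R^{d_2}$ and $C,C'\in\R^{m\times n}$. Set
\[
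y:=Cx-E(u,v)x,\qquad y':=C'x-E(u',v')x,
\]
introduce the switching variables $z^{(1)}=y'$, $z^{(2)}=y+|z^{(1)}|$ and
$z^{(3)}=y-|z^{(1)}|$, and let
\[
\varphi_E(x;p):=\frac12\sum_{i=1}^m\bigl(|z^{(2)}_i|-|z^{(3)}_i|\bigr)
=\sum_{i=1}^m\sign(y_i)\min\{|y_i|,|y_i'|\}.
\]
An evaluation needs the vector $E(u,v)x$, but not the matrix $E(u,v)$. For
$w=(u,v,u',v')$, $U\in\R^{m\times n}$ and $\theta\in\R^m$ consider the data
\[
p(U,\theta):=\bigl(u,\,v,\,E(u,v)+U,\;u',\,v',\,E(u',v')+\diag(\theta)U\bigr),
\]
and write $\po=\po(w)$ for their value at $U=0$. For these data $y=Ux$ and
$y_i'=\theta_iy_i$. Hence $\varphi_E(\cdot\,;p(U,\theta))$ is linear with
gradient
\begin{equation}\label{eq:grad}
\sum_{i=1}^m\min\{1,|\theta_i|\}\,U_i,
\end{equation}
where $U_i$ is the $i$-th row of $U$.
\end{example}

Absolute values are nested only twice here, and they have to be. If
$\varphi(x)=a^Tx+b^T|Zx|$, the gradients at a generic point and at its negative
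average to $a$. So $a$, which the backward mode returns with slope $0$ at the
kinks, is a Clarke gradient at the origin.

\section{The Cost of Generalized Gradients without LIKQ}\label{sec:lower}
The goal of this section is to show that a sound algorithm, in order to return
the zero vector at $\po$, has to do about as much work as is needed for half of
the matrix $E(u,v)$. The following classical facts are used,
see~\cite{BCR98} for the first three and~\cite{EP05} for valued fields. All
fields have characteristic zero.
\begin{itemize}
\item[(F1)] A first-order statement about ordered fields, with parameters in a
real closed field, holds in that field if and only if it holds in a real closed
extension. A statement without parameters that holds in $\R$ holds in every real
closed field.
\item[(F2)] An ordering of a field extends to every extension of odd degree.
\item[(F3)] If $0$ lies in the closure of a semialgebraic set
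$X\subseteq\R^d$, there is an analytic arc $U(\cdot)$ with $U(0)=0$ and
$U(s)\in X$ for small $s>0$.
\item[(F4)] The valuation of $k((\tau))((\varepsilon))$ that compares first the
order in $\varepsilon$ and then the order in $\tau$ of the leading coefficient
is Henselian. It therefore has exactly one extension to each algebraic
extension field.
\item[(F5)] A finite extension of $k((\tau))$ is, as a valued field over $k$, of
the form $k'((\pi))$, where $[k':k]$ divides its degree. It embeds over
$k((\tau))$ into $\overline k((\tau^{1/e}))$ for some $e\ge1$.
\end{itemize}
A field of Laurent series over an ordered field is always ordered by the sign of
the leading coefficient.

Fix a sound algorithm for $\varphi_E$ and a real $w$ such that the algorithm
answers at $\po=\po(w)$, with nonscalar cost $T$. The values on the path taken by
$\po$ are rational functions of $p$ that are defined at $\po$. Let $g$ be the
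answer at the leaf, and let $t$ be the sum of the squares of those tested values
that vanish at $\po$. Replacing branchings by squarings shows that $t$ is
computed with at most $T$ nonscalar multiplications and divisions.

The divisors and the remaining tested values keep their signs near $\po$. Hence
there is a real $\rho>0$ such that every $p$ with $\|p-\po\|<\rho$ and $t(p)=0$
takes the same path. By soundness and~\eqref{eq:grad},
\begin{equation}\label{eq:sound}
\|p(U,\theta)-\po\|<\rho\ \text{ and }\ t(p(U,\theta))=0
\quad\Longrightarrow\quad
g(p(U,\theta))=\sum_{i=1}^m\min\{1,|\theta_i|\}\,U_i .
\end{equation}
By (F1) this remains true for $U$ and $\theta$ over any real closed extension of
$\R$.

From now on the entries of $\theta$ and of a further $m\times n$ matrix $Y$ are
indeterminates. Identify $m\times n$ matrices with vectors of length $d$, and
put
\[
k:=\R(\theta,Y),\qquad h(U):=t(p(U,\theta)).
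\]
Then $h$ is a sum of squares of rational functions of $U$ over $\R(\theta)$, all
of which are defined and vanish at $U=0$. It may have many zeros near the
origin, but the first lemma excludes those of odd degree.

\begin{lemma}\label{lem:odd}
Let $k'$ be an extension of $k$ of odd degree and let $U$ have entries in
$\pi k'[[\pi]]$. If $h(U)=0$, then $U=0$.
\end{lemma}

\begin{proof}
Let $I\subseteq\{1,\dots,m\}$. Order $k$ such that $\theta_i>1$ for $i\in I$ and
$0<\theta_i<1$ otherwise, for instance by placing the indeterminates
infinitesimally close to suitable real numbers. By (F2) this ordering extends to
$k'$, and then to $k'((\pi))$. In the real closure of that field
$p(U,\theta)-\po$ is infinitesimal, so~\eqref{eq:sound} gives
\[
g(p(U,\theta))=\sum_{i\in I}U_i+\sum_{i\notin I}\theta_iU_i .
\]
This is an identity in $k'((\pi))^n$. Its left-hand side is the value of a
rational function and does not depend on the ordering. Subtracting the identity
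for $I=\emptyset$ from the one for $I=\{i\}$ yields $(1-\theta_i)U_i=0$.
\end{proof}

Points of odd degree will be obtained from the stationarity equation of a
proximal step for $h$. The first half of the next proof is a variant of an
argument of Milnor~\cite[\S3]{Mil68}.

\begin{lemma}\label{lem:degree}
Let $\cR_0$ be a real closed field and let $h_0$ be a rational function on
$\cR_0^d$ that is defined and non-negative near $0$, with $h_0(0)=0$. Then there
is $0<r\in\cR_0$ such that $h_0$ is defined for $\|U\|\le r$ and the following
holds in every real closed extension of $\cR_0$. If $\lambda\ge0$ and
$\|b\|<r/2$, all solutions of
\[
U+\lambda\nabla h_0(U)=b,\qquad\|U\|\le r,
\]
satisfy $\|U\|\le2\|b\|$. If moreover $I+\lambda\nabla^2h_0(U)$ is invertible at
each of them, their number is odd.
\end{lemma}

\begin{proof}
First let $\cR_0=\R$ and consider the semialgebraic set
\[
X:=\{U\mid \|U+\mu\nabla h_0(U)\|<\|U\|/2\text{ for some }\mu\ge0\},
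\]
which does not contain $0$. Suppose that its closure does, and let $U(s)$ be an
arc as in (F3), with unit tangent $\nu(s)$. The analytic function $h_0(U(s))$ is
non-negative and vanishes at $s=0$, so $\langle\nabla h_0(U(s)),\nu(s)\rangle\ge0$
for small $s>0$. The vectors $\nu(s)$ and $U(s)/\|U(s)\|$ have the same limit as
$s\searrow0$. For small $s>0$ and all $\mu\ge0$ it follows that
\[
\|U(s)+\mu\nabla h_0(U(s))\|\ge\langle U(s),\nu(s)\rangle>\|U(s)\|/2,
\]
a contradiction. Hence there is $r>0$ such that $h_0$ is defined and
$\|U+\mu\nabla h_0(U)\|\ge\|U\|/2$ whenever $\|U\|\le r$ and $\mu\ge0$.

This proves the bound on the solutions. It also shows that the homotopy
$U\mapsto U+\mu\nabla h_0(U)$, $0\le\mu\le\lambda$, avoids $b$ on the sphere of
radius $r$. The Brouwer degree is therefore that of the identity, namely one. If
all solutions are non-degenerate, each contributes $\pm1$ to the degree, and
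their number is odd.

By B\'ezout's theorem the number of non-degenerate solutions is bounded in terms
of $d$ and the degrees of the numerator and denominator of $h_0$. For fixed $d$
and fixed degrees the assertion is thus first-order. By (F1) it holds over every
$\cR_0$, and for given $h_0$ and $r$ it passes to real closed extensions.
\end{proof}

Together, the two lemmas give a solution of the proximal equation that tends to
the origin as $\lambda=1/\varepsilon$ grows, although the right-hand side stays
fixed and generic. Let $K:=k((\tau))$.

\begin{lemma}\label{lem:collapse}
There are $e\ge1$ and a matrix $U$ with entries in
$\varepsilon^{1/e}\,\overline K[[\varepsilon^{1/e}]]$ such that
\begin{equation}\label{eq:prox}
U+\varepsilon^{-1}\nabla h(U)=\tau Y .
\end{equation}
\end{lemma}

\begin{proof}
Let $L:=K((\varepsilon))$. Call an element of $\overline L$ \emph{small} if it
has positive value under the valuation in (F4). Let $\mathcal S$ be the set of
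solutions of~\eqref{eq:prox} in $\overline L^d$ whose entries are all small. At
such points the denominator of $h$ is a unit. By (F4) the Galois group of
$\overline L$ over $L$ permutes $\mathcal S$.

The entries of $Y$ are algebraically independent over
$\R(\theta,\tau,\varepsilon)$. The partial derivatives with respect to them
extend to derivations of $\overline L$ that vanish on this field. Applying these
to~\eqref{eq:prox} gives
\[
\bigl(I+\varepsilon^{-1}\nabla^2h(U)\bigr)\,\partial_YU=\tau I .
\]
So every solution is non-degenerate, and $\mathcal S$ is finite.

Choose any ordering of $k$ and extend it to $L$. Let $\cR\subseteq\overline L$
be a real closure of $L$, and let $\cR_0\subseteq\cR$ be the real closure of
$k$. The convex hull of $k$ in $\cR$ is a valuation ring, and it meets $L$ in
the valuation ring of (F4). By uniqueness of the extension, an element of $\cR$
is small if and only if its absolute value is below every positive element of
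$k$. Apply Lemma~\ref{lem:degree} to $h$ over $\cR_0$, with
$\lambda=\varepsilon^{-1}$ and $b=\tau Y$. The radius $r$ is algebraic over $k$
and therefore exceeds a positive element of $k$. Hence $\|b\|<r/2$, and every
small solution in $\cR^d$ satisfies $\|U\|\le r$. Conversely, a solution with
$\|U\|\le r$ satisfies $\|U\|\le2\tau\|Y\|$ and is small. Thus
$\mathcal S\cap\cR^d$ has an odd number of elements.

The other elements of $\mathcal S$ come in conjugate pairs, because
$\overline L=\cR(\sqrt{-1})$. So $\mathcal S$ has odd cardinality and contains a
Galois orbit of odd cardinality. For $U$ in this orbit, $L(U)$ has odd degree
over $L$. Using (F5) twice,
\[
L(U)=K'((\varepsilon')),\qquad K'=k'((\pi)),\qquad[k':k]\text{ odd}.
\]
Since $U$ is small, its entries lie in $K'[[\varepsilon']]$, and its constant
term $U^0$ with respect to $\varepsilon'$ has entries in $\pi k'[[\pi]]$.

Multiplying~\eqref{eq:prox} by $\varepsilon$ and taking constant terms gives
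$\nabla h(U^0)=0$. By the chain rule the series $h(U^0)\in\pi k'[[\pi]]$ has
derivative zero with respect to $\pi$, so $h(U^0)=0$. Lemma~\ref{lem:odd} now
gives $U^0=0$. Hence $U$ has positive order in $\varepsilon$, and the embedding
in (F5) completes the proof.
\end{proof}

For a bilinear map $E$ with values in a space of dimension $d$, define
\[
\hr(E):=\min\{\br(\Pi\circ E)\mid \Pi\text{ a complex linear map of rank at least }d/2\}.
\]
The next theorem is the source of all lower bounds in this paper.

\begin{theorem}\label{thm:transfer}
Let an algorithm be sound for $\varphi_E$. For Lebesgue almost every $w$, it
either gives no answer at $\po(w)$, or its nonscalar cost at $\po(w)$ is at
least $\hr(E)/6$.
\end{theorem}

\begin{proof}
Let $k_0\subseteq\R$ be the countable field generated by the constants of the
algorithm and the coefficients of $E$. For almost every $w$ the entries of $w$
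are algebraically independent over $k_0$. Fix such a $w$, assume that there is
an answer at cost $T$, and use the notation introduced above. Take $U$ from
Lemma~\ref{lem:collapse} and put
\[
q:=p(U,\theta),\qquad G:=\nabla_Ct+\diag(\theta)\nabla_{C'}t .
\]
Orders and constant terms now refer to $\varepsilon$. The constant term of $q$ is
$\po$, so no divisor on the path vanishes at $q$. Equation~\eqref{eq:prox} reads
\begin{equation}\label{eq:G}
\varepsilon^{-1}G(q)=\tau Y-U .
\end{equation}

The entries of $w$, $\theta$, $Y$ and the element $\tau$ are algebraically
independent over $k_0$. Extend the partial derivatives with respect to the
entries of $w$ and $Y$ from $k_0(w,\theta,Y,\tau)$ to derivations of
$\overline K$, and let them act coefficientwise on
$\overline K((\varepsilon^{1/e}))$. They do not lower the order. They annihilate
the coefficients of $G$, which lie in $k_0(\theta)$, so the chain rule applies
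to~\eqref{eq:G}.

Let $J:=\varepsilon^{-1}\D G(q)$, a $d\times P$ matrix. Differentiation with
respect to $Y$ gives
\[
J\,\partial_Yq=\tau I-\partial_YU .
\]
The right-hand side is invertible over $\overline K[[\varepsilon^{1/e}]]$, so
$J$ has rank $d$. Let $S$ be the inverse of a $d\times d$ submatrix of $J$ whose
determinant has least order, and put $Q:=SJ$. By Cramer's rule the entries of
$Q$ have non-negative order. Its constant term $Q_0$ has rank $d$, since $Q$
contains an identity matrix. Furthermore $\partial_Y\po=0$, so the entries of
\[
S=Q\,\partial_Yq\,(\tau I-\partial_YU)^{-1}
\]
have positive order.

Let $\partial$ be the derivation belonging to an entry of $w$. Applying it
to~\eqref{eq:G} and multiplying by $S$ gives $Q\,\partial q=-S\,\partial U$.
Hence $Q_0\,\partial\po=0$. The vectors $\partial\po$ span a complement of the
coordinate space of $(C,C')$. The restriction of $Q_0$ to that coordinate space
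therefore still has rank $d$. Write it as $(C,C')\mapsto\Pi(C)+\Pi'(C')$. One of
the two maps has rank at least $d/2$. Assume that it is $\Pi$; otherwise replace
$u,v$ by $u',v'$ in what follows.

Let $\partial_\alpha$ belong to $u_\alpha$ and $\partial_\beta$ to $v_\beta$.
Applying both to~\eqref{eq:G} and multiplying by $S$ gives
\begin{equation}\label{eq:second}
Q\,\partial_\beta\partial_\alpha q+S\,\partial_\beta\partial_\alpha U
=-\varepsilon^{-1}S\,\D^2G(q)[\partial_\alpha q,\partial_\beta q].
\end{equation}
Regard both sides as the values of a bilinear map on the pairs of unit vectors
$(e_\alpha,e_\beta)$. The right-hand side arises from $\D^2(\nabla t)(q)$ by
linear maps on the arguments and on the values. By Lemma~\ref{lem:rank} its rank
over $\overline K((\varepsilon^{1/e}))$ is at most $6T$. The left-hand side has
non-negative order and constant term
\[
Q_0\,\partial_\beta\partial_\alpha\po=\Pi\bigl(E(e_\alpha,e_\beta)\bigr).
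\]
A polynomial with rational coefficients that vanishes on all maps of rank at
most $6T$ vanishes on~\eqref{eq:second}, and hence on this constant term. Thus
$\br(\Pi\circ E)\le6T$.

The entries of $\Pi$ lie in $\overline K\supseteq\C$. The conditions
$\operatorname{rank}\Pi\ge d/2$ and $\br(\Pi\circ E)\le6T$ define a constructible
set over $\C$, which by the Nullstellensatz also has a complex point. Therefore
$\hr(E)\le6T$.
\end{proof}

It remains to find $E$ for which $\hr(E)$ is much larger than the cost of the
vector $E(u,v)x$. A generic tensor has this property. The proof adapts the usual
dimension count for the typical rank, see~\cite[Chapter~20]{BCS97}.

\begin{lemma}\label{lem:generic}
For every $d\ge2$ there is a bilinear map $E\colon\R^d\times\R^d\to\R^d$ with
integer coefficients and $\hr(E)\ge d^2/5$.
\end{lemma}

\begin{proof}
Put $j:=\lceil d/2\rceil$ and let $r$ be the largest integer below $d^2/5$.
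Suppose that $E\in\C^{d\times d\times d}$ satisfies $\hr(E)\le r$. Composing
$\Pi$ with a further linear map does not raise the border rank. After a
permutation of the output coordinates one may therefore assume that
$\Pi=[\,I_j\ \ X\,]$. Then $E$ is a polynomial function of $X$, of its last $d-j$
output coordinates, and of $\Pi\circ E$. The latter lies in a variety of
dimension at most $r(2d+j-2)$. All such $E$ are thus contained in finitely many
varieties of dimension at most
\[
j(d-j)+(d-j)d^2+r(2d+j-2)
\le\frac{d^2}4+(d-j)d^2+\frac{d^2}5\,(5j-2)<d^3 .
\]
Their union is a proper subvariety of $\C^{d\times d\times d}$ and misses an
integer point.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge4$ and $\ell\ge5n^3$. There is a program with rational constants, $n$
variables and nonscalar cost at most $\ell$ for which every deterministic
algorithm that returns a Clarke gradient at $x=0$ for all data has worst-case
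nonscalar cost at least
\[
\frac{n\,\ell}{250}.
\]
The same holds if the algorithm has to answer, and to be correct, only for data
that make the function linear. In view of~\eqref{eq:upper}, the optimal
deterministic overhead is $\Theta(n)$.
\end{theorem}

\begin{proof}
Let $m:=\lfloor\sqrt{\ell/(5n)}\rfloor$, so that $m\ge n\ge4$, and let $d:=mn$.
Take $E$ from Lemma~\ref{lem:generic} and arrange its values as $m\times n$
matrices. Then
\[
\bigl(E(u,v)x\bigr)_i=\sum_{\beta=1}^dv_\beta
\Bigl(\sum_{\alpha=1}^d\sum_{j=1}^nE_{ij\alpha\beta}\,(u_\alpha x_j)\Bigr).
\]
The products $u_\alpha x_j$ take $nd$ multiplications. The inner sums have
constant coefficients, and the products with $v_\beta$ take $md$
multiplications. The vector $Cx$ takes $d$ more. The nonscalar cost of
$\varphi_E$ is therefore at most
\[
2(nd+md+d)+3m\le4m^2n+2mn+3m\le5m^2n\le\ell .
\]
An algorithm as in the statement is sound and answers at every $\po(w)$. By
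Theorem~\ref{thm:transfer} its cost at almost every such point is at least
$d^2/30=m^2n^2/30$. Finally $\ell<5n(m+1)^2\le\frac{125}{16}\,nm^2$, which gives
$m^2n^2/30\ge n\ell/250$.
\end{proof}

The method of Kakade and Lee has constant overhead for this program, and for
each $p$ it errs only on a null set of directions. This null set cannot be
removed or detected cheaply.

\begin{corollary}\label{cor:lasvegas}
Let an algorithm for the program of Theorem~\ref{thm:main} receive, in addition
to $p$, a random real vector whose distribution does not depend on $p$. Assume
that it is sound for every value of this vector. Then for almost every $w$ the
probability of an answer at $\po(w)$ with nonscalar cost below $n\ell/250$ is
zero.
\end{corollary}

\begin{proof}
The pairs of $w$ and a value of the random vector that lead to such an answer
form a countable union of semialgebraic sets. For a fixed value the algorithm is
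a sound tree, so the corresponding $w$ form a null set by
Theorem~\ref{thm:transfer}. The claim follows from Fubini's theorem.
\end{proof}

\section{Total Cost and Batch Training}\label{sec:total}
The program in Theorem~\ref{thm:main} applies a large matrix of constants, which
is free in the nonscalar measure. In this section every operation is counted,
both in the program and in the algorithm.

\begin{definition}[admissible exponents]
A number $\gamma$ is \emph{admissible} if there is a constant $c_\gamma$ such
that for every program of length $\ell$ with $n$ variables some deterministic
algorithm returns a Clarke gradient at $x=0$, for all data, within
$c_\gamma n^\gamma\ell$ steps.
\end{definition}

The lexicographic forward mode shows that $1$ is admissible. For $\kappa\ge1$
let $\omega(\kappa)$ be the exponent of the product of an $N\times N$ matrix with
an $N\times\lceil N^\kappa\rceil$ matrix, so that $\omega=\omega(1)$. The
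following properties are known, see~\cite{Bin80,LR83}
and~\cite[Chapter~15]{BCS97}. The product can be formed with
$N^{\omega(\kappa)+o(1)}$ additions, subtractions and multiplications. For
$M\ge N^\kappa$, the product of an $N\times N$ with an $N\times M$ matrix has
border rank at least $N^{\omega(\kappa)}$. The function $\omega(\cdot)$ is
convex and satisfies
\begin{equation}\label{eq:omega}
\omega(\kappa)\ge\kappa+1,\qquad\omega(\kappa)\ge\frac{\kappa+2}{3}\,\omega .
\end{equation}
By symmetry, half of a matrix product is almost as hard as all of it.

\begin{lemma}\label{lem:half}
Let $E$ be the product of an $N\times N$ with an $N\times M$ matrix and let
$d:=NM$. Then $\br(E)\le(1+\log_2d)\,\hr(E)$.
\end{lemma}

\begin{proof}
Let $\Pi$ attain $\hr(E)$. Its kernel $X\subseteq\C^{N\times M}$ has dimension at
most $d/2$. For unitary $V_1,V_2$ consider the map
$\Pi_V(C):=\Pi(V_1CV_2)$ with kernel $X_V$. Since
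$\Pi_V(AB)=\Pi((V_1A)(BV_2))$, it satisfies $\br(\Pi_V\circ E)=\hr(E)$.

The pairs of unitary matrices act irreducibly on $\C^{N\times M}$. By Schur's
lemma the average of the orthogonal projections $P_{X_V}$ is $(\dim X/d)\,I$.
For every subspace $X'$ there is thus a $V$ with
\[
\dim(X_V\cap X')\le\tr(P_{X_V}P_{X'})\le\tfrac12\dim X' .
\]
Repeating this yields at most $1+\log_2d$ maps $\Pi_V$ with trivial common
kernel. Then $E$ is a sum of linear images of the corresponding maps
$\Pi_V\circ E$, and the border rank is subadditive.
\end{proof}

\begin{theorem}\label{thm:total}
Let $\gamma$ be admissible.
\begin{enumerate}
\item If $\omega>2$, then $\gamma\ge\omega/3$. In particular, an overhead
$O(n^{2/3})$ implies $\omega=2$.
\item If $\gamma<1$, then $\omega(\kappa)=\kappa+1$ for all
$\kappa\ge1+1/(1-\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa\ge1$ be such that $\eta:=\omega(\kappa)-\kappa-1>0$. For large $N$
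put $n:=\lceil N^\eta\rceil$, $H:=\lceil N^\kappa\rceil$ and $m:=NH$. For
$A\in\R^{N\times N}$ and $B=(B_1,\dots,B_n)$ with $B_j\in\R^{N\times H}$, let
$E(A,B)$ be the $m\times n$ matrix whose $j$-th column lists the entries of
$AB_j$. Then $E(A,B)x$ lists the entries of
\[
A\,\Bigl(\sum_{j=1}^nx_jB_j\Bigr),
\]
which involves a single matrix product. Since $nNH=O(N^{\omega(\kappa)})$, the
function $\varphi_E$ has a program of length $N^{\omega(\kappa)+o(1)}$.

Up to the arrangement of its values, $E$ is the product of an $N\times N$ with
an $N\times nH$ matrix, and $nH\ge N^{\kappa+\eta}$. By
Theorem~\ref{thm:transfer} and Lemma~\ref{lem:half}, every deterministic
algorithm for a Clarke gradient of $\varphi_E$ takes at least
\[
\frac{N^{\omega(\kappa+\eta)}}{6\,(1+\log_2(mn))}
\]
steps on some data. Comparing with $c_\gamma n^\gamma N^{\omega(\kappa)+o(1)}$
and letting $N\to\infty$ gives
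\begin{equation}\label{eq:slope}
\gamma\ge\frac{\omega(\kappa+\eta)-\omega(\kappa)}{\eta}.
\end{equation}

If $\omega>2$, this applies to $\kappa=1$. By~\eqref{eq:omega} one has
$\omega(1+\eta)\ge\omega+\eta\,\omega/3$, and the first claim follows.

For the second claim let $\kappa\ge1+1/(1-\gamma)$ and suppose that
$\omega(\kappa)>\kappa+1$. Then~\eqref{eq:slope}, convexity and $\omega\le3$ give
the contradiction
\[
\gamma\ge\frac{\omega(\kappa)-\omega}{\kappa-1}>\frac{\kappa-2}{\kappa-1}
=1-\frac1{\kappa-1}\ge\gamma .\qedhere
\]
\end{proof}

The equality $\omega(\kappa)=\kappa+1$ says that the product can be formed in
time almost linear in the size of its input. Lotti and Romani~\cite{LR83} proved
that $\omega(\kappa)-\kappa-1$ tends to zero, but equality does not appear to be
known for any $\kappa\ge1$. According to~\cite{Che26}, the
preprint~\cite{Ope26} asserts that $\omega=9/4$. Nothing above depends on this
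assertion. If it is correct, every admissible exponent is at least $3/4$.

The function in the last proof is a batch training objective. Write $C$ as a
list of matrices $C_1,\dots,C_n\in\R^{N\times H}$, and likewise $C'$. The
$i$-th of $N$ samples consists of the $i$-th rows
$(a,c_1,\dots,c_n,a',c_1',\dots,c_n')$ of $A$, the $C_j$, $A'$ and the $C_j'$.
Let $W_j$ be the linear map that sends a sample to
$(c_j-aB_j,\;c_j'-a'B_j')$. A network with first layer $\sum_jx_jW_j$ computes
the entries of $y$ and $y'$ that belong to this sample. Two ReLU layers with
fixed weights and zero biases then evaluate the corresponding summands in
Example~\ref{ex:hard}, because
\[
|z|=\operatorname{relu}(z)+\operatorname{relu}(-z),\qquad
z=\operatorname{relu}(z)-\operatorname{relu}(-z).
\]
The sum of the outputs over the batch is $\varphi_E(x;p)$.
Theorem~\ref{thm:total} therefore already holds for the problem of learning how
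to mix $n$ frozen weight matrices.

If every neuron of this network is given a trainable bias, the batch theorem
of~\cite[Section~4]{BB24} applies, and one backward sweep returns a Clarke
gradient with respect to $x$ and the biases jointly. There is no contradiction,
since the $x$-part of that vector need not be a Clarke gradient with respect to
$x$ alone. Thus, if $\omega>2$, freezing the biases raises the deterministic
overhead from a constant to at least $n^{\omega/3-o(1)}$, although fewer
derivatives are requested.

\section{Concluding remarks and open questions}\label{sec:end}
In the nonscalar measure, the worst-case price of one Clarke gradient of an
abs-smooth program is now known up to a constant factor. It is $O(1)$
evaluations under LIKQ~\cite{BB24}, or if a null set of random directions may
lead to errors~\cite{KL18}. It is $\Theta(n)$ evaluations if the answer has to be
correct in all cases, by Theorem~\ref{thm:main} and
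Corollary~\ref{cor:lasvegas}. In this sense the lexicographic forward mode
cannot be improved.

Three limitations remain. First, the tensor in Theorem~\ref{thm:main} is not
explicit and has $d^3$ coefficients, so that theorem gives no overhead for the
total number of operations. For this count only the conditional
Theorem~\ref{thm:total} is proved, and $\omega>2$ alone leaves the range between
$\omega/3$ and $1$ undecided. Second, the proofs use exact arithmetic on
arbitrary real data and say nothing about data of fixed precision. Third, the
data are not differentiated. Whether a constant deterministic overhead is
possible for a fixed program that is differentiated with respect to all of its
real inputs is not answered here.

\begin{thebibliography}{Bol+23}
\bibitem[BB24]{BB24} L.~Baumg\"artner and F.~Bethke. Computation of generalized
derivatives for abs-smooth functions by backward mode algorithmic
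differentiation and implications to deep learning. arXiv:2407.09639, 2024.
\bibitem[BCR98]{BCR98} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.
\bibitem[BCS97]{BCS97} P.~B\"urgisser, M.~Clausen and M.~A.~Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem[Bin80]{Bin80} D.~Bini. Relations between exact and approximate bilinear
algorithms. Applications. \emph{Calcolo} 17 (1980).
\bibitem[BKL93]{BKL93} P.~B\"urgisser, M.~Karpinski and T.~Lickteig. On
randomized semi-algebraic test complexity. \emph{J.~Complexity} 9 (1993).
\bibitem[Bol+23]{Bol+23} J.~Bolte, R.~Boustany, E.~Pauwels and
B.~Pesquet-Popescu. On the complexity of nonsmooth automatic differentiation.
\emph{ICLR}, 2023. arXiv:2206.01730.
\bibitem[BS83]{BS83} W.~Baur and V.~Strassen. The complexity of partial
derivatives. \emph{Theoret. Comput. Sci.} 22 (1983).
\bibitem[Che26]{Che26} X.~Chen. Deterministic verification and computation of
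real matrix products have the same arithmetic exponent. arXiv:2611.34814, 2026.
\bibitem[EP05]{EP05} A.~J.~Engler and A.~Prestel. \emph{Valued Fields}.
Springer, 2005.
\bibitem[Fre79]{Fre79} R.~Freivalds. Fast probabilistic algorithms.
\emph{MFCS}, 1979.
\bibitem[Gri13]{Gri13} A.~Griewank. On stable piecewise linearization and
generalized algorithmic differentiation. \emph{Optim. Methods Softw.} 28 (2013).
\bibitem[GW08]{GW08} A.~Griewank and A.~Walther. \emph{Evaluating Derivatives}.
2nd ed., SIAM, 2008.
\bibitem[GW16]{GW16} A.~Griewank and A.~Walther. First- and second-order
optimality conditions for piecewise smooth objective functions. \emph{Optim.
Methods Softw.} 31 (2016).
\bibitem[KB13]{KB13} K.~A.~Khan and P.~I.~Barton. Evaluating an element of the
Clarke generalized Jacobian of a composite piecewise differentiable function.
\emph{ACM Trans. Math. Softw.} 39 (2013).
\bibitem[KB15]{KB15} K.~A.~Khan and P.~I.~Barton. A vector forward mode of
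automatic differentiation for generalized derivative evaluation. \emph{Optim.
Methods Softw.} 30 (2015).
\bibitem[Kha18]{Kha18} K.~A.~Khan. Branch-locking AD techniques for nonsmooth
composite functions and nonsmooth implicit functions. \emph{Optim. Methods
Softw.} 33 (2018).
\bibitem[KL18]{KL18} S.~M.~Kakade and J.~D.~Lee. Provably correct automatic
subdifferentiation for qualified programs. \emph{NeurIPS}, 2018.
arXiv:1809.08530.
\bibitem[LPA23]{LPA23} W.~Lee, S.~Park and A.~Aiken. On the correctness of
automatic differentiation for neural networks with machine-representable
parameters. \emph{ICML}, 2023. arXiv:2301.13370.
\bibitem[LR83]{LR83} G.~Lotti and F.~Romani. On the asymptotic complexity of
rectangular matrix multiplication. \emph{Theoret. Comput. Sci.} 23 (1983).
\bibitem[Mil68]{Mil68} J.~Milnor. \emph{Singular Points of Complex
Hypersurfaces}. Princeton University Press, 1968.
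\bibitem[Nes05]{Nes05} Yu.~Nesterov. Lexicographic differentiation of nonsmooth
functions. \emph{Math. Program.} 104 (2005).
\bibitem[Ope26]{Ope26} OpenAI. The matrix multiplication exponent is nine
fourths. Preprint, November 2026, as cited in~\cite{Che26}.
\bibitem[PCL24]{PCL24} S.~Park, S.~Chun and W.~Lee. What does automatic
differentiation compute for neural networks? \emph{ICLR}, 2024.
\end{thebibliography}

\end{document}
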